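# Efficient and Weakly Strategyproof Random Assignment with Ties Can Be Arbitrarily Close to Symmetric

Claude

*Autonomous unpublished manuscript*

**Abstract.** In randomized voting with ties, SD-efficiency and weak SD-strategyproofness are incompatible with anonymity and neutrality once there are four agents and four alternatives. Brandl, Brandt, Eberl, and Geist, who proved this, asked for an extension to random assignment. We show that no such extension can tolerate any error in the symmetry requirements. For every $n$, there is an anonymous and neutral mechanism for assigning $n$ objects to $n$ agents with arbitrary weak preferences that is a limit of exactly SD-efficient and exactly weakly SD-strategyproof mechanisms. In voting with at least four alternatives and six agents, by contrast, a recent theorem of Brandt implies that every rule with these two properties has distance at least $1/2$ from every anonymous rule. Our construction uses small amounts of first-choice probability as payments between agents who compete for the same objects. Whether exact anonymity can be achieved remains open.

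## 1 Introduction

Lotteries are the usual way to treat agents equally when indivisible objects are allocated without money. If agents report only ordinal preferences, lotteries are naturally compared by stochastic dominance (SD). A mechanism is *efficient* if its outcome cannot be Pareto improved in this sense. It is *(weakly) strategyproof* if no misreport yields a lottery that strictly dominates the truthful one.

For strict preferences, the probabilistic serial mechanism of Bogomolnaia and Moulin (2001) is efficient, strategyproof, anonymous, and neutral. When ties are allowed, each of the standard mechanisms loses one of these properties. The extension of the probabilistic serial mechanism by Katta and Sethuraman (2006) is manipulable. Random serial dictatorship is inefficient. Serial dictatorship (Svensson, 1994) is far from anonymous.

Brandl, Brandt, Eberl, and Geist (2018) proved that this conflict is unavoidable in the more general setting of voting, and they proposed extending their theorem to assignment. Aziz, Luo, and Rizkallah (2016) likewise list the existence of an anonymous, efficient, and strategyproof assignment mechanism as open. For voting, much more is now known. With at least four alternatives, efficiency and strategyproofness give a coalition of at most three agents the power to decide the outcome (Brandt, 2027).

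We show that assignment behaves differently. On the full domain of weak preferences, efficiency and strategyproofness can both hold exactly while the mechanism differs from an anonymous and neutral one by at most $\varepsilon$ in every probability and at every profile. Here $\varepsilon>0$ is arbitrary. The two axioms therefore impose no positive lower bound on the unequal treatment of agents.

We do not settle the case $\varepsilon=0$. The Appendix shows that the step of our construction that breaks the symmetry between agents has no symmetric counterpart.

## 2 The Model

Let $N$ be a set of $n\ge2$ agents and $O$ a set of $n$ objects. Each agent $i$ reports a complete and transitive relation $\succsim_i$ on $O$. We write such a relation as a list, with braces for ties. The set of most preferred objects of $i$ is his *top class* $T_i$. A *profile* is a tuple $R=(\succsim_i)_{i\in N}$.

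For numbers $x_k$ we write $x(A)=\sum_{k\in A}x_k$. For sets $X_k$ we write $X(A)=\bigcup_{k\in A}X_k$.

### 2.1 Mechanisms

A *(random) assignment* is a doubly stochastic matrix $P=(P_{io})$, whose row $P_i$ is the lottery of agent $i$. A *mechanism* maps every profile to an assignment. It is *anonymous* if permuting the agents permutes the rows accordingly, and *neutral* if permuting the objects permutes the columns accordingly. The *distance* between mechanisms $f$ and $g$ is
$$\max_{R,i,o}\,|f(R)_{io}-g(R)_{io}|.$$

### 2.2 Efficiency and Strategyproofness

A lottery $p$ *dominates* a lottery $q$ for agent $i$ if $p(U)\ge q(U)$ for every upper contour set $U=\{o':o'\succsim_i o\}$. The dominance is *strict* if one of these inequalities is strict.

**Definition 1.** An assignment $P$ is *efficient* if there is no assignment $Q$ such that $Q_i$ dominates $P_i$ for all $i$, strictly for some $i$. A mechanism is efficient if all its outcomes are.

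**Definition 2.** A mechanism $f$ is *strategyproof* if $f(R')_i$ never strictly dominates $f(R)_i$ with respect to $\succsim_i$ when $R'$ differs from $R$ only in the report of $i$.

**Example 1.** Let three agents have the preferences
$$\succsim_1:\{a,b\},c\qquad \succsim_2:a,b,c\qquad \succsim_3:a,c,b.$$
The mechanism of Katta and Sethuraman gives agent 1 an object in $\{a,b\}$ with probability $3/4$. Reporting $a,b,c$ raises this probability to $5/6$, so that mechanism is not strategyproof.

## 3 The Result

**Theorem 1.** *For every $n$, there is an anonymous, neutral, and efficient mechanism $g$ with the following property. For every $\varepsilon>0$, some efficient and strategyproof mechanism has distance at most $\varepsilon$ from $g$.*

Under these approximating mechanisms, renaming agents or objects changes no probability by more than $2\varepsilon$, apart from the renaming itself. In particular, the lotteries of two agents with equal preferences differ by at most $2\varepsilon$ in every entry.

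### 3.1 Related Results for Social Choice

The impossibility of Brandl et al. (2018) holds for at least four agents and four alternatives. Brandt and Lederer (2025) gave a shorter proof.

Brandt (2027, Theorem 4) removed the symmetry assumptions. With at least four alternatives, every efficient and strategyproof randomized voting rule has a decisive coalition of at most three agents. Whenever its members report the same relation, only their top alternatives receive positive probability.

It follows that Theorem 1 fails for voting when there are at least four alternatives and six agents. Let a decisive coalition rank $a$ uniquely first, and let a disjoint coalition of the same size rank $b$ uniquely first. Exchanging their reports changes the probability of $a$ from one to zero, whereas an anonymous rule does not react. The distance to every anonymous rule is thus at least $1/2$.

### 3.2 Related Results for Assignment

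The known impossibilities for assignment use stronger requirements or richer models.

- Bogomolnaia and Moulin (2001) require the truthful lottery to dominate every lottery obtainable by misreporting.
- Zhou (1990) requires efficiency and strategyproofness with respect to cardinal utilities.
- Katta and Sethuraman (2006) use our two axioms together with envy-freeness.
- Aziz et al. (2016) require agreement with the probabilistic serial mechanism on strict profiles.
- Aziz and Kasajima (2017) let each agent receive several objects.

Our construction draws on several earlier ideas. Its first stage uses the structure of maximum matchings, as Bogomolnaia and Moulin (2004) do for dichotomous preferences. The incentive argument for that stage resembles the one for the score-based rules of Brandt and Lederer (2025). The second stage divides objects in proportion to bids, as in the market game of Shapley and Shubik (1977). The third stage is a variant of the eating procedure of Katta and Sethuraman (2006). Small probabilistic fines are familiar from virtual implementation (Abreu and Matsushima, 1992). Here the fines must be collected without any loss of efficiency.

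## 4 Proving the Result

The mechanism first distributes top classes, in such a way that an agent who is not guaranteed his top class strictly loses by misreporting it. It then distributes the best classes among the objects that are left. An agent who is not fully served in this second stage loses by reporting a class that is not a subset of his true one. An eating procedure distributes the rest. All remaining misreports are deterred by small changes in the probabilities of the first two stages.

Efficiency will follow from a standard sufficient condition. Given *levels* $\ell:O\to\mathbb R$, call a pair $(i,o)$ *admissible* if $\ell(o')\le\ell(o)$ for all $o'\succsim_i o$, with strict inequality whenever $o'\succ_i o$.

**Lemma 1.** *An assignment whose positive entries are all admissible is efficient.*

*Proof.* Let $P$ be such an assignment. If $Q_i$ dominates $P_i$, then $Q_i$ arises from $P_i$ by moving probability to weakly preferred objects. The expected level under $Q_i$ is therefore at most that under $P_i$, and it is smaller if the dominance is strict. But the expected levels add up to $\sum_o\ell(o)$ in every assignment. ∎

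### 4.1 First Choices

Consider the bipartite graph that joins each agent $i$ to the objects in $T_i$. Let $\Pi_{io}$ be the probability that a uniformly random maximum matching contains the edge $(i,o)$, and let $s_i=\Pi_i(T_i)$. Define

- $F=\{i:s_i<1\}$,
- $W$, the set of objects missed by some maximum matching,
- $C=\{i:T_i\cap W\ne\emptyset\}$ and $K=F\cup C$.

The Dulmage–Mendelsohn decomposition (see Lovász and Plummer, 1986, Section 3.2) states that $F\cap C=\emptyset$. It also states that every maximum matching matches $T(F)$ into $F$, matches $C$ into $W$, and matches the remaining agents perfectly with the remaining objects. Since every object of $W$ is sometimes missed, this implies
$$|T(A)\cap W|\ge |A|+1\qquad\text{for all nonempty }A\subseteq C. \tag{1}$$

**Lemma 2.** *Let $i\in F$, and let $R'$ differ from $R$ only in the report of $i$, with $T_i'\ne T_i$. Then $T_i\cap W'=\emptyset$ and $\Pi'_i(T_i)<s_i$.*

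*Proof.* Let $H$ be the graph without $i$, and let $\nu$ be its matching number. Call an object *essential* if all maximum matchings of $H$ cover it. Since $i\in F$, all objects in $T_i$ are essential.

Suppose that $T_i'$ contains an inessential object. Then every maximum matching for $R'$ consists of a maximum matching of $H$ and an edge at $i$. Hence $T_i$ is always covered by other agents, and both claims follow.

Otherwise, the matching number is $\nu$ in both profiles. Let $m_0>0$ count the maximum matchings of $H$. For essential $o$, let $m_o>0$ count the matchings of size $\nu-1$ in $H$ that miss $o$. Then
$$\Pi_i'(T_i)=\frac{m(T_i\cap T_i')}{m_0+m(T_i')}<\frac{m(T_i)}{m_0+m(T_i)}=s_i.$$
If a maximum matching for $R'$ missed some $o\in T_i$, it would match $i$ to another essential object $o'$. Deleting this edge and augmenting once in $H$ would give a maximum matching of $H$ that misses $o$ or $o'$. This is impossible. ∎

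From now until Section 4.5, we fix the top classes of all agents. This fixes $\Pi,F,C$, and $W$. If $F=\emptyset$, our mechanisms return $\Pi$, so assume $F\neq\emptyset$.

The connected components of the graph on $F\cup T(F)$ partition $F$ into *groups*. Two distinct agents in the same group are *partners*. Every edge $(i,o)$ with $i\in F$ has $\Pi_{io}>0$, because $o$ can be reassigned to $i$ in a maximum matching that misses $i$. For a group $G$, the sum $s(G)=|T(G)|$ is an integer. Since $0<s_i<1$ on $F$, every agent in $F$ has a partner.

The amount that an agent receives from $W$ will be prescribed by a *demand vector* $d\in\mathbb R^K$. Such a vector satisfies
$$d_k=1\ \ (k\in C),\qquad 0<d_i<1\ \ (i\in F),\qquad d(G)=|G|-|T(G)|\ \text{ for every group }G.$$
Thus $d(K)=|W|$. The symmetric choice is $d^0_i=1-s_i$ for $i\in F$.

Alternately adding and subtracting the same amount along a path between two partners changes their two row sums and no other row or column sum. Using fixed paths, we obtain matrices $\Pi(d)$, affine in $d$, with $\Pi(d^0)=\Pi$ and row sums $1-d_i$ for $i\in F$. We only consider $d$ so close to $d^0$ that $\Pi(d)$ is nonnegative and has the same support as $\Pi$.

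Call $d$ *generic* if, for $A\subseteq F$, the sum $d(A)$ is an integer only when $A$ is a union of groups. This excludes finitely many proper affine subspaces, so there are generic demand vectors arbitrarily close to $d^0$.

### 4.2 Second Choices

For $k\in K$, let $S_k$ be the set of his most preferred objects in $W$. Give each $i\in F$ a *weight* $w_i\in[1,2)$, and put $\eta=1/(2n^{2n})$.

A *clearing* for a set of agents $L\subseteq K$ consists of *bids* $b_k\ge0$ and *shares* $y_{ko}\ge0$ for $k\in L$. The shares of $k$ vanish outside $S_k$, and the shares of each object sum to at most one. We require
$$
\begin{aligned}
y_{ko}B_o&=b_k &&\text{for } k\in L,\ o\in S_k,\\
u_k&=0&&\text{for }k\in L\cap C,\\
b_k&=w_k\min\{u_k,\eta\}&&\text{for }k\in L\cap F,
\end{aligned}\tag{2}
$$
where $B_o=\sum_{k\in L:\,o\in S_k}b_k$ is the total bid on $o$ and $u_k=d_k-y_k(S_k)$ is the *shortfall* of $k$.

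An object with $B_o>0$ is thus divided completely, in proportion to the bids. An agent with bid zero receives his whole demand from objects on which nobody bids.

**Lemma 3.** *Consider two clearings, possibly for different data, and let $Y=\{o:B'_o<B_o\}$. Suppose that agent $k$ has the same demand, weight, and set $S_k$ in both. Then $y'_k(Y)\ge y_k(Y)$. If $y'_k(Y)=y_k(Y)>0$, then $k\in C$ and $S_k\subseteq Y$.*

*Proof.* We may assume $y_k(Y)>0$, so $b_k>0$. If $b_k'\ge b_k$, then $y'_{ko}>y_{ko}$ for all $o\in S_k\cap Y$.

If $b_k'<b_k$, then $y'_{ko}<y_{ko}$ for all $o\in S_k\setminus Y$. Moreover, (2) gives $y'_k(S_k)\ge y_k(S_k)$, strictly if $k\in F$. Subtracting yields the claim. ∎

**Lemma 4.** *A clearing exists for every $L\subseteq K$. Its bids and shortfalls are unique and continuous in $(d,w)$. The set $D$ of agents with positive bids does not depend on $w$, and $B_o<1$ for all $o$.*

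*Proof.* *Existence.* Let $D$ be an inclusion-minimal maximizer of $d(A)-|S(A)|$ over $A\subseteq L$. For $A\subseteq L\setminus D$ we have $d(A)\le|S(A)\setminus S(D)|$. By Hall's theorem, the agents outside $D$ can be served in full outside $S(D)$. We give them bid zero.

For the agents in $D$, minimize
$$\Phi(\beta)=\sum_{o\in S(D)}\log\sum_{k\in D:\,o\in S_k}e^{\beta_k}-\sum_{k\in D}d_k\beta_k+\sum_{i\in D\cap F}\frac{e^{\beta_i}}{w_i}$$
subject to $e^{\beta_i}\le w_i\eta$ for $i\in D\cap F$.

To see that the minimum is attained, note that the feasible set lies in the cone where $\beta_i\le0$ for all $i\in D\cap F$. Let $A_t=\{k:\beta_k>t\}$ and $A_t^-=\{k:\beta_k<-t\}$. Then $\Phi(\beta)$ is at least
$$
\sum_{o\in S(D)}\max_{k\in D:\,o\in S_k}\beta_k-\sum_{k\in D}d_k\beta_k
=\int_0^\infty\big(|S(A_t)|-d(A_t)\big)\,dt+\int_0^\infty\big(d(A_t^-)-|S(D)\setminus S(D\setminus A_t^-)|\big)\,dt.
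$$
On the cone, $A_t\subseteq C$, so the first integrand is positive for nonempty $A_t$ by (1). The second is positive for nonempty $A_t^-$ by the minimality of $D$. The lower bound is therefore continuous, positively homogeneous, and positive on the cone except at zero. Hence $\Phi$ has a minimizer. With $b_k=e^{\beta_k}$ and $y_{ko}=b_k/B_o$, its first-order conditions give (2).

*Uniqueness.* Apply Lemma 3 to two clearings for the same data. The set $Y$ is completely divided in the first clearing, so equality holds for every agent. Hence $Y$ is used up by a set $A\subseteq C$ with $S(A)\subseteq Y$ and $|A|=|Y|$. By (1), $Y$ is empty. By symmetry, $B=B'$.

If $b'_k<b_k$, then $k$ would receive less of every object in $S_k$ without having a larger shortfall. Thus $b=b'$, and the bids determine the shortfalls. In particular, the agents with positive bids form the set $D$ chosen above, which was defined without reference to $w$.

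*The bound.* Suppose that every bid in a nonempty set $A\subseteq C\cap D$ exceeds $n^2$ times every bid outside $A$. Then $A$ receives more than $1-1/n$ of each object in $S(A)$. In total this is more than $|S(A)|-1\ge|A|$, a contradiction.

So, when the bids are listed in decreasing order, consecutive bids differ by a factor of at most $n^2$ until an agent of $F$ is reached. That agent bids at most $2\eta=n^{-2n}$. All bids are therefore at most $n^{-2}$, and $B_o\le1/n$.

*Continuity.* The conditions defining a clearing are closed, its variables are bounded, and bids and shortfalls are unique. ∎

Unless stated otherwise, $b,u$, and $D$ refer to $L=K$. For $i\in F$, we have $i\in D$ exactly when $u_i>0$. Deleting agents with bid zero from a clearing leaves a clearing for the other agents.

### 4.3 Remaining Choices

Each $k\in K$ holds a *claim* on each indifference class of $\succsim_k$ restricted to $W$. At time $0$, his claim on $S_k$ is $d_k-u_k$, and his other claims are zero.

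The *slack* of $X\subseteq W$ is $|X|$ minus the sum of all claims on classes contained in $X$. Slack is submodular, and the clearing shows that it is initially nonnegative. A set with slack zero is *exhausted*. Unions of exhausted sets are exhausted, so at each time $\tau$ there is a largest exhausted set $Z(\tau)$.

During the time interval $[0,1]$, each agent with $u_k>0$ raises, at speed $u_k$, his claim on his best class that is not contained in $Z(\tau)$. Such a class exists before time $1$, because the claims then sum to less than $|W|$. Slacks stay nonnegative and $Z(\tau)$ only grows, so there are finitely many phases. At the end, $Z(1)=W$.

By Hall's theorem, $W$ can be distributed so as to meet all final claims exactly. Among these distributions, take the unique maximizer of the entropy $-\sum P_{ko}\log P_{ko}$. Distribute the objects outside $W$ according to $\Pi(d)$. We call the resulting matrix $P$ the *base assignment*.

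We will often use the following consequence of the construction. If $X$ is exhausted at time $\tau$, then the claims on classes in $X$ do not grow after $\tau$. In $P$, these claims use up $X$, and no other claim receives any of it.

Define levels by $\ell(o)=\min\{\tau:o\in Z(\tau)\}$ for $o\in W$ and $\ell(o)=-1$ for $o\notin W$.

**Lemma 5.**

1. *All positive entries of $P$ are admissible.*
2. *The bids $b$ and the entries $P_{ko}$ with $o\in S_k$ form a clearing.*
3. *For each profile, $P$ is continuous in $(d,w)$.*

*Proof.* (1) Objects outside $W$ go only to agents whose top class contains them and is disjoint from $W$. These pairs are admissible.

Now let $P_{ko}>0$, where $o$ lies in the class $J\subseteq W$ of agent $k$. Since $Z(\ell(o))$ is exhausted, $J\subseteq Z(\ell(o))$. If $J\ne S_k$, then $k$ raised his claim on $J$ at some time $\tau<\ell(o)$. At that time, all his better classes in $W$ were contained in $Z(\tau)$.

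(2) The set $S(D)$ is exhausted at time $0$ by the initial claims of $D$. Hence $P_k(S_k)=d_k-u_k$ for all $k$, and the distribution of $S(D)$ is a separate entropy maximization with prescribed row and column sums. The shares $b_k/B_o$ solve it, because their logarithms are sums of a row term and a column term.

(3) Take a convergent sequence of parameters. Initial claims and speeds converge by Lemma 4. Claims are $1$-Lipschitz in time, so every subsequence has a further subsequence along which they converge uniformly.

In such a limit, slacks are nonnegative and the total claim of $k$ grows at speed $u_k$. Suppose $u_k>0$, fix $\tau<1$, and let $J$ be the best class of $k$ that lies in no set of zero limit slack at $\tau$. His claims on better classes cannot grow after $\tau$. All supersets of $J$ have positive slack near $\tau$, also in the approximating processes. So his claims on worse classes do not grow just after $\tau$ either.

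The limit therefore follows the eating rule, which determines it. Thus the final claims are continuous.

A nonempty polytope with a fixed constraint matrix depends continuously on its right-hand side (Hoffman, 1952). Hence so does the unique entropy maximizer. ∎

We now let weights depend on reports. A *weight function* assigns distinct values in $[1,2)$ to all preference relations, with larger values for relations that have fewer best objects in $W$. There are weight functions with all values arbitrarily close to $1$.

In the following lemmas, $R'$ differs from $R$ only in the report of an agent $i\in F$, whose top class is unchanged. Primes refer to $R'$.

**Lemma 6.** *Fix $d$. For every weight function with values sufficiently close to $1$, the following holds. If $i\in D$, and either $S_i'\not\subseteq S_i$, or $S_i'=S_i$ and $w_i'<w_i$, then $P'_i(S_i)<P_i(S_i)$.*

*Proof.* Write $S=S_i$ and $S'=S_i'$, and use the clearings from Lemma 5. For arbitrary weights, we first show that $i\in D$ and $P_i'(S)\ge P_i(S)$ imply:

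- (a) either $b_i'>b_i$, or $b_i'=b_i$ and $S\subseteq S'$;
- (b) if $u_i<\eta$, then $S'\subseteq S$.

For (a), suppose $b_i'\le b_i$, and let $Y$ be as in Lemma 3. For $o\in S\setminus Y$, we have $B_o'\ge B_o>0$. Hence $P'_{io}\le P_{io}$, with equality only if $o\in S'$ and $b_i'=b_i$. By Lemma 3,
$$P_i'(S\cap Y)\le |Y|-\sum_{k\ne i}y'_k(Y)\le |Y|-\sum_{k\ne i}y_k(Y)=P_i(S\cap Y).$$
Since $P_i'(S)\ge P_i(S)$, all these inequalities are equalities.

Lemma 3 now gives $P_i(S\cap Y)=|Y|-|A|$ for some $A\subseteq C$ with $S(A)\subseteq Y$. This integer lies in $[0,1)$, so $|A|=|Y|$. By (1), $Y=\emptyset$, and (a) follows.

For (b), suppose $u_i<\eta$ and $e\in S'\setminus S$. By (a) and Lemma 4,
$$P'_{ie}=b_i'/B'_e>b_i\ge u_i.$$
Hence $P_i'(S)<d_i-u_i=P_i(S)$, a contradiction.

Now suppose that the conclusion of the lemma fails and $S\subseteq S'$. Then $w_i'<w_i$. Together with $b_i'\ge b_i$, this gives $u_i<\eta$ and $u_i'>u_i$. By (b), $S'=S$, and therefore $P_i'(S)=d_i-u_i'<P_i(S)$, a contradiction.

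It remains to consider the case that neither of $S,S'$ contains the other. If all weights equal $1$, then (a) gives $b_i'>b_i$. Hence $u_i<\eta$, contradicting (b). So $P_i'(S)<P_i(S)$ when all weights equal $1$. There are finitely many profiles, $D$ does not depend on the weights, and base assignments are continuous. The inequality therefore persists for weights close to $1$. ∎

### 4.4 Payments

Fix a generic demand vector and a weight function as in Lemma 6.

#### 4.4.1 Transfers That Preserve Efficiency

Call a pair $(k,o)$ *allowed* if it is admissible and $P_k$ gives positive probability to the indifference class of $o$. Every assignment supported on allowed pairs is efficient by Lemma 1.

An admissible pair $(k,o)$ with $o\notin W$ has $o\in T_k$. Hence an assignment supported on allowed pairs gives

- only objects in $T_k$ to each $k\notin F$,
- only objects in $T_i\cup W$ to each $i\in F$, and
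- only objects in $T_i\cup S_i$ to each $i\in F\setminus D$.

Let $\mathcal P$ be the polytope of assignments $Q$ that are supported on allowed pairs and satisfy $Q_i(T_i)=1-d_i$ for all $i\in F$. It contains $P$. An object $o$ is *attainable* for $i$ if $Q_{io}>0$ for some $Q\in\mathcal P$.

Let $\Gamma$ be the bipartite graph on $K\cup W$ formed by the positive entries of $P$.

**Lemma 7.** *Partners are connected in $\Gamma$. If $t\in\mathbb R^F$ sums to zero on every group, there is a matrix $V$ with zero row and column sums, supported on the support of $P$, such that $V_i(T_i)=t_i$ for all $i\in F$.*

*Proof.* The demands of the agents in a component of $\Gamma$ sum to the number of its objects. Since $d$ is generic, the component contains each group entirely or not at all.

Two partners $i,j$ are thus joined both by a path of top edges through $T(F)$ and by a path in $\Gamma$. Shift probability from $j$ to $i$ along the first path and back along the second. This transfers top-class probability from $j$ to $i$ and leaves that of all other agents unchanged. A linear combination of these shifts gives $V$. ∎

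We record one consequence.

> $(\ast)$ Suppose that $U\subseteq W$ is shared in $P$ only by agents who receive nothing from $W\setminus U$. If an agent receives part of $U$, then so do all his partners.

#### 4.4.2 Defining the Payments

Fix partners $i,j$ and the reports of all other agents. Compute the clearing for $K\setminus\{i,j\}$, and run the eating procedure for these agents alone. Call this the *reference process*. Denote its slack by $\sigma_\tau$ and its largest exhausted set by $Z^0(\tau)$. It does not depend on the reports of $i$ and $j$.

Number the objects of $W$ as $o_1,o_2,\dots$ so that every $Z^0(\tau)$ is an initial segment, and let $\mu(E)=\sum_{o_r\in E}2^r$. If $E$ is disjoint from $Z^0(\tau)$, then
$$E'\subseteq E\cup Z^0(\tau)\ \text{ and }\ E\not\subseteq E'\quad\Longrightarrow\quad\mu(E')\le\mu(E)-2. \tag{3}$$

For each pair of reports of $i$ and $j$, we declare at least one of the two agents *caught*, and we define sets $E_i,E_j$.

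If $D$ contains $i$ or $j$, the caught agents are those of the two that lie in $D$. In this case $E_i=S_i$ and $E_j=S_j$.

Otherwise, the other agents have the same shortfalls as in the reference process. Let $h$ be the last time $\tau\in[0,1]$ at which
$$\sigma_\tau(X)\ge d_i\,[S_i\subseteq X]+d_j\,[S_j\subseteq X]\qquad\text{for all }X\subseteq W, \tag{4}$$
where brackets denote indicators. Condition (4) holds exactly on $[0,h]$.

Up to time $h$, the claims of the other agents agree in the actual and the reference process. Indeed, a claim raised in the reference process before $h$ lies in no set for which (4) is tight. All better classes of its owner lie in $Z^0(\tau)\subseteq Z(\tau)$.

For $k\in\{i,j\}$, call $k$ caught if $S_k\subseteq Z(h)$, and put $E_k=S_k\setminus Z^0(h)$. At least one of the two agents is caught. For $h<1$ this follows from the maximality of $h$, and for $h=1$ from $Z(1)=W$. The other agents use up $Z^0(h)$, so $P_k(E_k)=d_k$.

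With $M=2^{n+2}$, the payment from $j$ to $i$ is
$$
t_{ij}=w_j\,[j\in D]-w_i\,[i\in D]+
\begin{cases}
M&\text{if only $j$ is caught},\\
-M&\text{if only $i$ is caught},\\
\mu(E_i)-\mu(E_j)&\text{if both are caught}.
\end{cases}
$$
We have $t_{ji}=-t_{ij}$ and $|\mu(E_i)-\mu(E_j)|<M/2$.

When both agents are caught, a larger set $E_i$ earns a larger payment. The next lemma ensures that $i$ cannot enlarge this set without the risk of receiving the added objects.

**Lemma 8.** *If $i,j\notin D$ and both are caught, then every object in $E_i$ is attainable for $i$.*

*Proof.* Let $\lambda\le h$ be the first time at which $Z(\lambda)$ contains $S_i$ or $S_j$. We first show that it contains both. This is clear if $\lambda=h$.

Otherwise, consider $U=Z(\lambda)\setminus Z^0(\lambda)$. A claim that receives part of $U$ is positive at time $\lambda$, and its class lies in $Z(\lambda)$ but not in $Z^0(\lambda)$. If its owner had positive shortfall, he would be raising it at time $\lambda$ in the reference process. Since $\lambda<h$, he would also be raising it in the actual process, which is impossible.

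So $U$ is shared by agents without shortfall, and they receive their whole demand from $U$. One of $i,j$ is among them. By $(\ast)$, both are. Thus $S_i\cup S_j\subseteq Z(\lambda)$. By admissibility, all objects that $i$ and $j$ receive from $W$ have level $\lambda$.

Fix $o\in E_i$. For $x,x'\in W$, draw an arc from $x$ to $x'$ if some $k\notin\{i,j\}$ has $P_{kx}>0$ and $x'\sim_kx$. Levels do not increase along arcs. Hence the set $Y$ of objects reachable from $o$, including $o$ itself, lies in $Z(\lambda)$.

If neither $i$ nor $j$ received part of $Y$, then $Y$ would be used up by claims of other agents on classes in $Y$. These claims are complete at time $\lambda$. This would give $Y\subseteq Z^0(\lambda)$, contradicting $o\in E_i$.

There is therefore a path from $o$ to an object $x$ received by $i$ or $j$. All objects on this path have level $\lambda$. Give $i$ a small amount of $o$, move the same amount along each arc for the corresponding agent, and take that amount of $x$ from $i$ or $j$. If it is taken from $j$, restore the two row sums along a path from $i$ to $j$ in $\Gamma$.

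All pairs used are allowed, and no top-class probability changes. The resulting assignment lies in $\mathcal P$. ∎

#### 4.4.3 The Effect of a Misreport

**Lemma 9.** *Let $j$ be a partner of the deviating agent $i$.*

1. *If $i\in D$, $S_i'\subseteq S_i$, and $w_i'>w_i$, then $t'_{ij}<t_{ij}$.*
2. *If $i\notin D$ and every object of $W$ that is attainable for $i$ in $R'$ lies in $S_i$, then $t'_{ij}\le t_{ij}$.*

*Proof.* We begin with an observation. If $Z\supseteq S(D)$ is exhausted at some time in $R$, then
$$S_i'\subseteq S_i\subseteq Z\ \text{ and }\ S_j\not\subseteq Z\quad\Longrightarrow\quad j\notin D'. \tag{5}$$
To see this, note that all agents with $S_k\not\subseteq Z$ receive their full demand from $S_k\setminus Z$ in $P$. Take a clearing in $R'$ for the remaining agents. Add the former agents with bid zero and their shares from $P$. The result is a clearing for $R'$ in which $j$ bids zero.

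**Part 1.** We have $i\in D'$, since otherwise a clearing for $R'$ would be a clearing for $R$ with $b_i=0$.

If $j\notin D$, then (5) with $Z=S(D)$ gives $j\notin D'$. Hence $t'_{ij}=-M-w_i'<t_{ij}$.

If $j\in D$, then $t'_{ij}$ equals either $-M-w_i'$ or $w_j-w_i'+\mu(S_i')-\mu(S_j)$. Both are smaller than $t_{ij}$.

**Part 2.** If only $j$ is caught in $R$, then $t_{ij}=M+w_j[j\in D]$. This cannot be exceeded if $i\in D'$. If $i\notin D'$, then $D'=D$ by the uniqueness of bids for $K\setminus\{i\}$, so it cannot be exceeded either.

We may thus assume that $i$ is caught in $R$. Then $j\notin D$ and $S_i\subseteq Z$, where $Z=Z(h)$. The hypothesis implies $P_i'(S_i)=d_i$.

*Case 1: $i\in D'$.* Agent $i$ receives part of every object in $S_i'$, so $S_i'\subseteq S_i$. If $j\notin D'$, then $t'_{ij}<-M\le t_{ij}$.

Suppose $j\in D'$. By (5), both agents are caught in $R$. Moreover, $E_i\not\subseteq S_i'$, since otherwise the clearing given by $P$ would be a clearing for $R'$ in which $i$ bids zero. By (3),
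$$t'_{ij}=w_j-w_i'+\mu(S_i')-\mu(S_j)<1+\mu(E_i)-2-\mu(E_j)<t_{ij}.$$

*Case 2: $i\notin D'$.* Now $D'=D$, so neither payment contains a weight. The assignment $P'$ meets the reference claims at time $h'$ and serves $i$ and $j$ in full from $S_i$ and $S_j$. Hence (4) holds for $R$ at time $h'$, and $h'\le h$. Put $Z'=Z'(h')$. We proceed in three steps.

*Step 1: $i$ is caught in $R'$.* If $h'<h$, some inequality in (4) fails for $R'$ immediately after $h'$ while it holds for $R$. The corresponding set contains $S_i'$ and is exhausted at $h'$ in $R'$, as required.

Suppose instead that $h'=h$ and $S_i'\not\subseteq Z'$. Then $h<1$ and $S_j\subseteq Z'$. In $P'$, agent $i$ receives his whole demand from $U=Z\setminus Z'$.

Since $Z$ is exhausted at time $h$ in $R$, it is used up in $P'$ by agent $i$ and by the other agents' time-$h$ claims on classes in $Z$. None of these claims can grow after $h$ in $R'$. If such a claim is positive and its owner has positive shortfall, its class must therefore lie in $Z'$.

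Thus $U$ is shared in $P'$ only by agents without shortfall, and they receive their whole demand from $U$. These agents include $i$ but not $j$, contradicting $(\ast)$.

*Step 2: if $j$ is caught in $R'$, then $j$ is caught in $R$.* Suppose not. Then $\sigma_{h'}(Z')=d_i+d_j$ and $\sigma_h(Z)=d_i$. Also $\sigma_{h'}(Z\cap Z')\ge d_i$, because $P'$ serves $i$ from $Z\cap Z'$. Submodularity and the monotonicity of claims in time give
$$
\sigma_h(Z\cup Z')-\sigma_h(Z)\le\sigma_h(Z')-\sigma_h(Z\cap Z')\le\sigma_{h'}(Z')-\sigma_{h'}(Z\cap Z')\le d_j.
$$
So $Z\cup Z'$ is exhausted at time $h$ in $R$. It contains $S_j$, a contradiction.

*Step 3: comparing the payments.* If $j$ is not caught in $R'$, then $t'_{ij}=-M\le t_{ij}$.

Otherwise, both agents are caught in both profiles. Since $h'\le h$, we have $E_j'\supseteq E_j$. Lemma 8 and the hypothesis give $E_i'\subseteq S_i$.

If $h'=h$, then $E_i'\subseteq E_i$. If $h'<h$, then $E_i\not\subseteq S_i'$, since otherwise $P$ would show that (4) holds for $R'$ at time $h$. In that case (3) applies. Either way, $\mu(E_i')\le\mu(E_i)$, and so $t'_{ij}\le t_{ij}$. ∎

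### 4.5 Proof of Theorem 1

Let $g(R)$ be the base assignment for the demand vector $d^0$ with all weights equal to $1$. It is uniquely determined, and its definition does not refer to the names of agents or objects. Hence $g$ is anonymous and neutral. It is efficient by Lemmas 1 and 5.

By Lemma 2, an agent in $F$ who misreports his top class strictly lowers the probability of his true top class under $g$. By decreasing $\varepsilon$, we may assume that this holds for every mechanism within distance $\varepsilon$ of $g$.

**Construction.** For each tuple of top classes with $F\ne\emptyset$, make the following choices in order.

1. Choose a generic $d$ close to $d^0$, and then a weight function close to $1$ as in Lemma 6. By Lemma 5, we can keep all base assignments within $\varepsilon/2$ of $g$.
2. For each profile $R$ with these top classes, choose $\widetilde P(R)$ in the relative interior of $\mathcal P$, close to the base assignment. It gives each agent each of his attainable objects with positive probability.
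3. Let $t_i(R)=\sum_jt_{ij}(R)$, where $j$ ranges over the partners of $i$. These numbers sum to zero on every group. Take a corresponding matrix $V(R)$ from Lemma 7, and put
$$f(R)=\widetilde P(R)+\theta V(R),$$
with the same small $\theta>0$ for all these profiles.

There are finitely many profiles. We can therefore make the perturbations in the last two steps so small that

- $f(R)$ is an assignment with the same support as $\widetilde P(R)$,
- $f$ is within distance $\varepsilon$ of $g$, and
- the strict inequalities $P_i'(T_i\cup S_i)<P_i(T_i\cup S_i)$ provided by Lemma 6 also hold for $f$.

The mechanism $f$ uses only allowed pairs, so it is efficient. For $i\in F$, it satisfies
$$f(R)_i(T_i)=1-d_i+\theta\,t_i(R). \tag{6}$$

**Strategyproofness.** Let agent $i$ deviate from $R$ to $R'\ne R$. If $i\notin F$, he already receives his top class with certainty. If $i\in F$ changes his top class, he lowers its probability. So assume that $i\in F$ and $T_i'=T_i$.

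In both profiles, $i$ receives only objects in $T_i\cup W$. The probability of his true upper contour set at $S_i$ is thus the probability of $T_i\cup S_i$.

Suppose first that $i\in D$. If $S_i'\not\subseteq S_i$, or if $S_i'=S_i$ and $w_i'<w_i$, then the probability of $T_i\cup S_i$ falls. In all other cases, $S_i'\subseteq S_i$ and $w_i'>w_i$. Since $i$ has a partner, Part 1 of Lemma 9 and (6) show that the probability of $T_i$ falls. The deviation does not yield a dominating lottery.

Suppose now that $i\notin D$, so that $f(R)_i(T_i\cup S_i)=1$. A dominating lottery must also be supported on $T_i\cup S_i$. In that case, all objects of $W$ attainable for $i$ in $R'$ lie in $S_i$. By Part 2 of Lemma 9 and (6), the probability of $T_i$ does not rise. The dominance is therefore not strict. ∎

## 5 Conclusion

In random assignment with ties, efficiency and strategyproofness are compatible with arbitrarily small violations of anonymity and neutrality. This separates assignment from voting. It also restricts the search for an impossibility theorem, by computer or otherwise. The constraints expressing efficiency, strategyproofness, and symmetry are satisfiable for every $n$ as soon as the symmetry equations are given any positive tolerance.

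Theorem 1 is an existence result. Some misreports are deterred only by very small losses, and we make no claim about running time.

The case of exact anonymity remains open. It does not follow by taking limits, because strategyproofness is not a closed condition. The obstacle in our proof is the generic demand vector, which allows partners to exchange payments without waste.

## Appendix: Exact Symmetry Rules Out Generic Demands

One might hope to obtain generic demands anonymously, by letting them depend on the complete reports and on the names of the objects. The following example shows that this is impossible.

There are four agents and four objects $a,a',b,c$. Agents 1 and 2 rank $a$ uniquely first and $a'$ uniquely last. Agents 3 and 4 do the reverse. An agent has type $\mathsf B$ if he prefers $b$ to $c$, type $\mathsf C$ if he prefers $c$ to $b$, and type $\mathsf I$ if he is indifferent between them.

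**Proposition 1.** *Let $f$ be efficient and strategyproof, and suppose that it gives equal lotteries to agents with equal reports. At the profile of types $(\mathsf B,\mathsf C,\mathsf B,\mathsf C)$, every agent receives his top object with probability exactly $1/2$.*

*Proof.* In all profiles of the above form, nobody receives his last object. Otherwise he could profitably exchange some of it with an agent who ranks it first.

Let agents 2 and 4 have type $\mathsf C$, and let agents 1 and 3 have types in $\{\mathsf B,\mathsf I\}$. We claim that both 1 and 3 receive their top objects with probability at least $1/2$.

Whenever the claim holds, agents 2 and 4 together receive at least one unit of $\{b,c\}$. If agent 1 or 3 received some of $c$, then agent 2 or 4 would receive some of $b$, and an exchange would contradict efficiency. So the claim implies that agents 1 and 3 receive none of $c$.

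We prove the claim by induction on the number of agents of type $\mathsf B$. An agent of type $\mathsf I$ obtains his top object with probability $1/2$ by reporting $\mathsf C$, so he must get at least this much when truthful. By the induction hypothesis, an agent of type $\mathsf B$ who reports $\mathsf I$ obtains his top object with probability at least $1/2$, and $b$ otherwise. He must therefore also get at least $1/2$ when truthful.

The symmetric argument applies to agents 2 and 4 when agents 1 and 3 have type $\mathsf B$. At $(\mathsf B,\mathsf C,\mathsf B,\mathsf C)$, all four probabilities are thus at least $1/2$, and they sum to $2$. ∎

At this profile the groups are $\{1,2\}$ and $\{3,4\}$. The proposition forces $d_1+d_3=1$, so the demand vector is not generic.
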